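# Gibbs sampling of a well-conditioned log-concave measure can lose concentration in one sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dobrushin condition, N.-Y. Wang proved dimension-free $T_2$-inequalities for the transition kernel and the trajectories of the systematic scan Gibbs sampler. We show that this condition cannot be replaced by strong log-concavity with bounded condition number and bounded interaction degree, nor by Dobrushin's condition on blocks of bounded size, nor by both together. We construct measures on $\mathbb R^N$ having all these properties, with large constants independent of $N$. For a suitable scan order, the pair of two consecutive stationary iterates falls, with probability almost $1/2$ each, into two sets at distance of order $\sqrt N$. This order is maximal. From most starting points the transition kernel splits in the same way.

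**Keywords:** Gibbs sampling; transport inequality; Dobrushin's condition; log-concavity; expander graph.

## 1 Introduction

Consider a probability measure $\mu(dx)\propto e^{-V(x)}dx$ on $\mathbb R^N$, with $N$ large, and write $\mu_i(\cdot|x)$ for the conditional law of $x^i$ given the other coordinates. A *sweep* of the Gibbs sampler redraws $x^1,\dots,x^N$ in turn from these laws. Let $Z_k$ be the state after $k$ sweeps, and $P$ the transition kernel of this chain.

Under a Dobrushin condition, Wang and Wu [15] proved that $P(x,\cdot)$ satisfies the $T_1$-inequality for the $l_1$-metric, with a constant of order $N$. Wang [14] then obtained the $T_2$-inequality for the $l_2$-metric, both for $P(x,\cdot)$ and for the law of $(Z_1,\dots,Z_n)$, with constants independent of $N$, $n$ and $x$. Dimension-free Gaussian concentration of empirical means follows.

Dobrushin's condition is restrictive, and many of its consequences hold more generally. The measure $\mu$ itself satisfies a dimension-free $T_2$-inequality if it is strongly log-concave [11], or under block conditions of Dobrushin–Shlosman type [10]. Ascolani, Lavenant and Zanella [2] proved that the condition number of $V$ controls the entropy contraction of the random scan. For bounded interaction degree, the random scan's spectral gap passes to every systematic scan [1]. Blanca and Rafid [4] obtained an entropy analogue for marginally bounded finite spin systems. One may therefore expect Wang's inequalities to hold for every well-conditioned log-concave measure of bounded degree.

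We show that they fail there, and that the fluctuations can be of the largest possible order. The failure occurs in equilibrium, after one sweep, and on events of probability close to $1/2$. Earlier examples in which the scan order matters, such as those of Gaitonde and Mossel [7], concern the rate of convergence. Our chain has a dimension-free spectral gap, and both $Z_0$ and $Z_1$ are strongly log-concave. Only their joint law is badly behaved. We know of no earlier example of this kind.

The method has two parts. First, we make boundedly many single-site updates multiply the sign of one variable by the signs of its neighbours, although under $\mu$ these variables are almost independent. This uses the classical dragging of a vector by slowly rotating projections (the Zeno effect; see [9] and the example in [1]) and the geometric phase of Foucault's pendulum. Using such a phase as a logical gate is an idea from holonomic quantum computation [16]. Second, we connect these gates so that the *changes* of sign during a sweep broadcast one random bit, as in [6]. A cascade of expander codes, in the spirit of Spielman [12], protects that bit from the errors of the gates.

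Section 2 fixes notation and recalls the known inequalities that we use. The results are stated in Section 3 and proved in Section 4.

## 2 Some preliminaries

### 2.1 Transport inequality

We write $d_{l_1}$ and $d_{l_2}$ for the $l_1$ and Euclidean metrics, $W_{p,d}$ for the $L^p$-Wasserstein distance, and $H$ for relative entropy. For $p=1,2$, the notation $\rho\in T_{p,d}(c)$ means that

$$W_{p,d}(\rho',\rho)\le\sqrt{2cH(\rho'|\rho)}\qquad\text{for all probability measures }\rho'.$$

The case $p=2$ implies the case $p=1$. If $\rho\in T_{1,d}(c)$ and $\rho(A),\rho(B)\ge1/4$, Marton's argument gives
$$d(A,B)\le W_{1,d}\big(\rho(\cdot|A),\rho(\cdot|B)\big)\le2\sqrt{2c\log4}.$$
Hence

$$c\ge d(A,B)^2/12. \tag{2.1}$$

Let $\rho\propto e^{-U}$ and $\rho'\propto e^{-U'}$ be probability measures with smooth potentials on a Euclidean space, and let $\nabla^2U\ge\alpha I$ with $\alpha>0$. The theorems of Bakry–Émery [3] and Otto–Villani [11] give $\rho\in T_2(1/\alpha)$ and

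$$\frac\alpha2W_2^2(\rho',\rho)\le H(\rho'|\rho)\le\frac1{2\alpha}\int|\nabla(U'-U)|^2\,d\rho'. \tag{2.2}$$

### 2.2 Gibbs sampling

We write $\mathbb P_x$ and $\mathbb P_\mu$ for the law of the sampler started from $x$ and from $\mu$. Under $\mathbb P_\mu$, the state after each single update has law $\mu$.

For a measure on a finite power of a metric space $(E,d)$, the coefficients of [14] are

$$c_{ij}=\sup_{x=y\text{ off }j}\frac{W_{2,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)},\qquad r_\infty=\max_i\sum_jc_{ij},\qquad r_1=\max_j\sum_ic_{ij}.$$

Suppose that every $\mu_i(\cdot|x)$ belongs to $T_2(c)$ and that $r_\infty r_1<1/2$. Then [14, Theorem 3.1 and Lemma 4.4] give the $T_2$-inequality for $P(x,\cdot)$ and for the law of $(Z_1,\dots,Z_n)$ under $\mathbb P_x$, in the $l_2$-metrics. The constants are bounded in terms of $c$ and $r_\infty r_1$.

For $E=\mathbb R$, call two distinct coordinates $i,j$ *adjacent* if $\partial_i\partial_jV\not\equiv0$. Let $\mathcal G_N(\kappa,\Delta)$ be the class of measures $\mu\propto e^{-V}$ on $\mathbb R^N$ such that $V$ is smooth,

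$$I\le\nabla^2V\le\kappa I,$$

and each coordinate is adjacent to at most $\Delta$ others. By (2.2), such a measure and all its conditional laws given a set of coordinates belong to $T_2(1)$.

The scan order is always $1,\dots,N$, so it is chosen by numbering the coordinates. The *depth* of the scan is the largest $L$ for which there are $i_1<\dots<i_L$ with each $i_k$ adjacent to $i_{k+1}$.

## 3 Main results

**Theorem 3.1.** *For every $\eta\in(0,1/5]$ there are integers $\kappa,\Delta,m$ and a number $a>0$ with the following property. For every positive multiple $N$ of $m$ there are a measure $\mu\in\mathcal G_N(\kappa,\Delta)$, whose scan has depth at most $a^{-1}\log N$, and Borel sets $A_+,A_-\subset\mathbb R^N\times\mathbb R^N$ such that:*

*(a) The two sets are far apart, and each carries almost half of the law of $(Z_0,Z_1)$:*
$$d_{l_1}(A_+,A_-)\ge aN,\qquad d_{l_2}(A_+,A_-)\ge a\sqrt N,\qquad \mathbb P_\mu\big((Z_0,Z_1)\in A_\pm\big)\ge\tfrac12-\eta .$$

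*(b) Put $A_\pm^x=\{y:(x,y)\in A_\pm\}$. There is a set $\Omega$ with $\mu(\Omega)\ge1-\eta$ such that*
$$P(x,A_\pm^x)\ge\tfrac12-\eta\qquad\text{for all }x\in\Omega.$$

*(c) The coordinates can be grouped into blocks of size $m$, and $E=\mathbb R^m$ given a Euclidean norm independent of $N$, so that $\mu$, viewed on $E^{N/m}$, has all its one-block conditional laws in $T_2(2)$ and satisfies $r_\infty,r_1\le\eta$.*

By (c), the sampler that redraws whole blocks satisfies every conclusion of [14]. The single-site sampler for the same measure behaves as follows.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $p\in\{1,2\}$.*

*(a) For $x\in\Omega$, the relation $P(x,\cdot)\in T_{p,d_{l_2}}(c)$ forces $c\ge a^2N/12$, and $P(x,\cdot)\in T_{1,d_{l_1}}(c)$ forces $c\ge a^2N^2/12$.*

*(b) For each $x\in\Omega$ there is a function $f$, $1$-Lipschitz for $d_{l_2}$, such that*
$$\mathbb P_x\Big(f(Z_1)-\mathbb E_xf(Z_1)\ge\tfrac a4\sqrt N\Big)\ge\tfrac14 .$$

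*(c) For every $x\in\mathbb R^N$ and all $n$ large enough (depending on $\mu$ and $x$), the law of $(Z_1,\dots,Z_n)$ under $\mathbb P_x$ belongs to $T_{p,d_{l_2}}(c)$ only if $c\ge a^2N/12$.*

Thus the constants for the kernel in both [14] and [15] are exceeded by a factor of order $N$. Without Dobrushin's condition, the coupling argument of [5, 14] still gives the following bound.

**Proposition 3.3.** *If $I\le\nabla^2V\le\kappa I$ and the scan has depth $L$, then $P(x,\cdot)\in T_{2,d_{l_2}}\big((1+\kappa)^{2L}\big)$ for every $x$.*

**Remark 3.4.** Theorem 3.1 is optimal in two respects. First, if $\nabla^2V\ge I$, each coordinate has variance at most $1$. Every $1$-Lipschitz function of $(Z_0,Z_1)$ then has variance at most $2N$ under $\mathbb P_\mu$, so the order $\sqrt N$ cannot be increased. Second, by Proposition 3.3, no such example has depth $o(\log N)$. Conversely, the theorem shows that for large fixed $\kappa$ the constant in Proposition 3.3 must grow exponentially with $L$.

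**Remark 3.5.** The scan order is essential. Numbering the coordinates of the same measure colour by colour, for a proper $(\Delta+1)$-colouring, gives depth at most $\Delta+1$. The kernel then satisfies a dimension-free $T_2$-inequality. Non-Gaussianity is also essential. If $\mu$ is Gaussian, then $P(x,\cdot)$ is Gaussian, with covariance at most that of $\mu$ by stationarity.

**Remark 3.6.** The chain converges quickly. For $\mu\in\mathcal G_N(\kappa,\Delta)$, the random scan has spectral gap at least $1/(\kappa N)$ by [2]. Updates of non-adjacent coordinates commute, so the detectability lemma [1, Corollary 3] (see also [4, Theorem 1.2]) gives
$$\operatorname{Var}_\mu(Pf)\le\Big(1-\frac1{1+\kappa\Delta^2}\Big)\operatorname{Var}_\mu(f).$$

**Remark 3.7.** Our constants $\kappa$ and $\Delta$ are very large, and our graph contains expanders. We do not know whether the phenomenon occurs for $\kappa$ close to $1$, or for finite-range models on a Euclidean lattice. The function in Corollary 3.2(b) depends on $x$ and on many coordinates. We claim no failure for observables of few variables.

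## 4 Proofs of the main results

### 4.1 The construction of the measure

The construction has one parameter, a large even integer $K$, which will depend only on $\eta$. All constants implied by $O(\cdot)$ are absolute; in particular, they do not depend on $K$ or $N$. Put $\lambda=K^{1/8}$ and $\delta=K^{-4}$, and define $\varepsilon>0$ by

$$\sqrt{\frac{1+\varepsilon}{4+\varepsilon}}=\frac12+\frac1{2K}. \tag{4.1}$$

Then $\varepsilon=O(1/K)$.

**The directions.** Let $e_0,e_1,e_2,e_3$ be the standard basis of $\mathbb R^4$. Define $J$ by $Je_1=e_2$, $Je_2=-e_1$ and $Je_0=Je_3=0$. Put $\vartheta=2\pi/K^2$ and $R=\exp(\vartheta J)$. Consider the unit vectors

$$g_j=\cos\frac{\pi j}{2K}\,e_1+\sin\frac{\pi j}{2K}\,e_0\quad(0\le j\le K),\qquad h_j=R^j\Big(\frac{\sqrt3}2e_2+\frac12e_3\Big)\quad(0\le j\le K^3).$$

The $h_j$ go $K$ times around a cone with axis $e_3$. Form the list

$$(b_1,\dots,b_M)=(g_0,\dots,g_K,\ h_0,\dots,h_{K^3},\ g_K,\dots,g_0).$$

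Set $m=2M$, and let $F$ be the $4\times m$ matrix whose columns are this list written twice. It has rank $4$. Let $\Gamma$ be the orthogonal projection of $\mathbb R^m$ onto $\ker F$, and define a Euclidean norm on $\mathbb R^m$ by

$$|w|_*^2=|Fw|^2+\delta|\Gamma w|^2 .$$

For this norm, $w\mapsto(Fw,\sqrt\delta\,\Gamma w)$ is a linear isometry onto $\mathbb R^4\times\ker F$.

**The graph.** For every $j\ge1$, the Margulis–Gabber–Galil graph is an $8$-regular undirected multigraph on $j^2$ vertices. Its adjacency matrix has all eigenvalues at most $5\sqrt2$ on the orthogonal complement of the constants [8, Theorem 8.2].

Put $D=8^{13}$ and $n_k=(2D)^k$, which is a square. Since $(5\sqrt2/8)^{13}<1/4$, the thirteenth power of the adjacency matrix on $n_k$ vertices is a symmetric matrix $G_k$, with nonnegative integer entries and row sums $D$, such that

$$\langle f,G_kf\rangle\le\tfrac D4|f|^2\qquad\text{whenever }\textstyle\sum_pf(p)=0. \tag{4.2}$$

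Let $\ell\ge0$ be the largest integer with $n_0+\dots+n_\ell\le N/m$. Then

$$N/m<2n_{\ell+1}=4Dn_\ell. \tag{4.3}$$

We define layers $\Lambda_0,\dots,\Lambda_\ell$ with $|\Lambda_k|=n_k$, and a set $\mathrm{pa}(v)$ of parents for each vertex $v$. The layer $\Lambda_0$ consists of a root $o$ without parents. Index $G_k$ by $\Lambda_k$. The layer $\Lambda_{k+1}$ consists of:

- for each $p\in\Lambda_k$, $D$ vertices with the single parent $p$;
- for each ordered pair $(p,p')\in\Lambda_k^2$, $G_k(p,p')$ vertices, with parents $p,p'$ if $p\ne p'$ and with no parents if $p=p'$.

Add isolated vertices to obtain a set $\Lambda$ of size $N/m$. Two distinct vertices are *neighbours* if they lie in a common set $\{v\}\cup\mathrm{pa}(v)$. Each vertex has $O(1)$ neighbours, and at most $D$ of them are in its own layer. Split each layer into $D+1$ *classes*, none of which contains two neighbours.

**The potential.** Write $x\in\mathbb R^N$ as $(x_v)_{v\in\Lambda}$, with blocks $x_v\in\mathbb R^m$. Set

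$$z_v=Fx_v,\qquad s_v=\langle e_0,z_v\rangle,\qquad t_v=\langle e_3,z_v\rangle,\qquad\sigma_v=\operatorname{sgn}s_v,$$

where $\operatorname{sgn}0=1$. Changing one coordinate of $x_v$ moves $z_v$ along the corresponding column of $F$. We call that column the *direction* of the coordinate.

Fix a smooth $\chi:\mathbb R\to[-1,1]$ with $\chi(s)=\operatorname{sgn}s$ for $|s|\ge1$. Fix a smooth compactly supported $q_0$ with $q_0(t)=t^2/2$ for $|t|\le1$, and put $q(t)=\lambda^2q_0(t/\lambda)$. Let $\gamma$ be the standard Gaussian law on $\mathbb R$. For $u\in[0,1]$ put

$$\phi(u,t)=\varepsilon uq(t)+\log\int e^{-\varepsilon uq}\,d\gamma ,$$

so that $e^{-\phi(u,\cdot)}\gamma$ is a probability measure. With empty products equal to $1$, define

$$u_v=\frac12\Big(1-\prod_{p\in\mathrm{pa}(v)}\chi(\lambda s_p)\Big),\qquad\Phi(z)=\sum_{v\in\Lambda}\phi(u_v,t_v),$$

$$V(x)=\frac12\sum_{v\in\Lambda}|x_v|_*^2+\Phi(z),\qquad\mu\propto e^{-V}.$$

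At the end we will dilate $\mu$ to obtain the normalization $\nabla^2V\ge I$.

The isometry above gives an explicit description of $\mu$:

$(\ast)$ The first three components of the vectors $z_v$, and the vectors $\sqrt\delta\,\Gamma x_v\in\ker F$, are independent standard Gaussians. Given all of them, the $t_v$ are independent, with laws $e^{-\phi(u_v,\cdot)}\gamma$.

**The scan order.** Each block has two halves of $M$ coordinates. A *run at $v$* is the consecutive updating of one half of the block $v$, with directions in the order $b_1,\dots,b_M$. Number the coordinates so that a sweep consists of:

1. the first runs at the vertices of $\Lambda_\ell,\Lambda_{\ell-1},\dots,\Lambda_1$, in this order of layers;
2. all updates of the root block, ending with a coordinate of direction $g_K=e_0$;
3. the second runs at the vertices of $\Lambda_1,\Lambda_2,\dots,\Lambda_\ell$, in this order of layers;
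4. all updates of the added isolated blocks.

In steps 1 and 3, each layer is treated class by class. A *stage* is the treatment of one class in step 1 or 3, or the whole of step 2 or step 4.

### 4.2 Proof of the main results

The proof of Theorem 3.1 rests on five lemmas. The first concerns the measure alone.

**Lemma 4.1.** *Uniformly in all variables,*

$$\phi=O(K^{-3/4}),\qquad\partial_{s_v}\Phi=O(K^{-5/8}),\qquad\|\nabla^2_z\Phi\|=O(K^{-1/2}). \tag{4.4}$$

*Consequently, for large $K$ and all $w\in\mathbb R^N$,*

$$\frac12\sum_v|w_v|_*^2\le\langle w,\nabla^2V\,w\rangle\le\frac32\sum_v|w_v|_*^2. \tag{4.5}$$

*For the norm $|\cdot|_*$, the one-block conditional laws belong to $T_2(2)$, and $r_\infty,r_1=O(K^{-1/2})$.*

*Proof.* We have $q=O(\lambda^2)$, $q'=O(\lambda)$ and $q''=O(1)$. The first two derivatives of $u\mapsto\log\int e^{-\varepsilon uq}d\gamma$ are a mean of $-\varepsilon q$ and a variance of $\varepsilon q$. Hence $\phi$ and its derivatives of order at most two are $O(\varepsilon\lambda^2)=O(K^{-3/4})$.

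The first derivatives of $u_v$ in $z$ are $O(\lambda)$, and the second derivatives are $O(\lambda^2)$. Each summand of $\Phi$ involves at most three variables, and each variable occurs in $O(1)$ summands. The chain rule now gives (4.4), and (4.5) follows.

In the isometric coordinates $(z_v,\sqrt\delta\,\Gamma x_v)$, the conditional potential of block $v$ has Hessian at least $I/2$. Replacing another block $x_{v'}$ by $y_{v'}$ changes its gradient by $O(K^{-1/2})|x_{v'}-y_{v'}|_*$. The gradient does not change at all unless $v'$ is a neighbour of $v$. The remaining assertions follow from (2.2). $\square$

We next compute the effect of a run in a Gaussian model. For $b\ne0$, let $\Pi(b)$ be the orthogonal projection of $\mathbb R^4$ onto $b^\perp$. For $u\in[0,1]$ put

$$Q_u=\operatorname{diag}(1,1,1,1+\varepsilon u),\qquad B_u=\Pi(Q_u^{1/2}b_M)\cdots\Pi(Q_u^{1/2}b_1).$$

**Lemma 4.2.** *For $u\in\{0,1\}$, we have $\langle e_0,B_ue_0\rangle=(-1)^u+O(1/K)$.*

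*Proof.* The matrix $Q_u^{1/2}$ fixes every $g_j$. Hence $B_u=T^\top UT$, where

$$T=\Pi(g_K)\cdots\Pi(g_0),\qquad U=\Pi(Q_u^{1/2}h_{K^3})\cdots\Pi(Q_u^{1/2}h_0).$$

Let $g_j'=\cos\frac{\pi j}{2K}\,e_0-\sin\frac{\pi j}{2K}\,e_1$. Then $\Pi(g_0)e_0=g_0'$ and $\Pi(g_j)g'_{j-1}=\cos\frac\pi{2K}\,g_j'$. Therefore $Te_0=-\cos^K\!\big(\frac\pi{2K}\big)e_1$, and

$$\langle e_0,B_ue_0\rangle=\langle e_1,Ue_1\rangle+O(1/K).$$

The unit vector along $Q_u^{1/2}h_0$ is $h=\sqrt{1-\omega^2}\,e_2+\omega e_3$, where by (4.1)

$$\omega=\sqrt{\frac{1+\varepsilon u}{4+\varepsilon u}}=\frac12+\frac u{2K}.$$

Write $\Pi=\Pi(h)$. Since $Q_u$ commutes with $R$, we have $\Pi(Q_u^{1/2}h_j)=R^j\Pi R^{-j}$. Since $R^{K^3}=I$, it follows that

$$U=(\Pi R^{-1}\Pi)^{K^3}.$$

Put $S=\Pi J\Pi$. Both $J$ and $S$ are skew-symmetric of norm at most $1$. On the range of $\Pi$, the contractions $\Pi R^{-1}\Pi$ and $\exp(-\vartheta S)$ are therefore both within $\vartheta^2/2$ of $I-\vartheta S$. Their $K^3$-th powers differ there by at most $K^3\vartheta^2=4\pi^2/K$.

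The vectors $e_1$ and $e'=\omega e_2-\sqrt{1-\omega^2}\,e_3$ are orthonormal and lie in the range of $\Pi$. They satisfy $Se_1=\omega e'$ and $Se'=-\omega e_1$. Thus

$$\langle e_1,Ue_1\rangle=\cos(2\pi K\omega)+O(1/K)=\cos(\pi K+\pi u)+O(1/K).$$

As $K$ is even, the lemma follows. $\square$

Consider a run at $v$, and let $X$ and $X'$ be the states just before and just after it. We say that the run *succeeds* if

$$|s_v(X)|\ge\frac1\lambda,\qquad|s_v(X')|\ge\frac1\lambda,\qquad\sigma_v(X')=\sigma_v(X)\prod_{p\in\mathrm{pa}(v)}\sigma_p(X).$$

**Lemma 4.3.** *Under $\mathbb P_\mu$, each run fails with probability $O(1/\lambda)$. Moreover,*

$$\int\Big|\mathbb P_x\big(\sigma_o(Z_1)=1\big)-\frac12\Big|\,\mu(dx)=O(1/\lambda). \tag{4.6}$$

*Proof. Step 1: comparison with a Gaussian run.* The quantity $u_v$ does not depend on the block $v$, so it is constant during the run. Put $\widetilde V(x)=\frac12\langle z_v,Q_{u_v}z_v\rangle$. For a coordinate $i$ of the block $v$, with direction $b$, let $\widetilde\mu_i(\cdot|x)$ be the law with density proportional to $e^{-\widetilde V}$ in that coordinate. This law is Gaussian, and $\partial_i^2\widetilde V=\langle b,Q_{u_v}b\rangle\ge1$. By (2.2),

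$$H_i:=\int H\big(\mu_i(\cdot|x)\,\big|\,\widetilde\mu_i(\cdot|x)\big)\,\mu(dx)\le\frac12\int|\partial_i(V-\widetilde V)|^2\,d\mu .$$

Direct differentiation gives

$$\partial_i(V-\widetilde V)=\delta(\Gamma x_v)_i+\langle b,e_0\rangle\,\partial_{s_v}\Phi+\langle b,e_3\rangle\,\varepsilon u_v\big(q'(t_v)-t_v\big).$$

We bound the mean squares of the three terms.

- By $(\ast)$, the first has mean square $\delta\,\Gamma_{ii}\le K^{-4}$.
- The second vanishes when $b$ is one of the $h_j$. For the other $2K+2$ directions its square is $O(K^{-5/4})$, by (4.4).
- The third vanishes when $|t_v|\le\lambda$, and is always $O(|t_v|)$. By $(\ast)$ and (4.4), the law of $t_v$ is at most $2\gamma$ for large $K$. So the mean square is $O(e^{-\lambda^2/4})$.

Summing over the $M=O(K^3)$ coordinates of the run, we obtain

$$\sum_iH_i=O\big(K^{-1}+K^{-1/4}+K^3e^{-\lambda^2/4}\big)=O(\lambda^{-2}). \tag{4.7}$$

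The *Gaussian run* starts from $X\sim\mu$ and uses $\widetilde\mu_i$ in place of $\mu_i$. In the true run, every intermediate state has law $\mu$. By the chain rule, the relative entropy of the true run with respect to the Gaussian run is therefore exactly $\sum_iH_i$. By Pinsker's inequality, the two runs are at total variation distance $O(1/\lambda)$. It suffices to bound the failure probability of the Gaussian run.

*Step 2: the Gaussian run.* Put $y=Q_{u_v}^{1/2}z_v$, so that $s_v=\langle e_0,y\rangle$ and $\widetilde V=|y|^2/2$. An update with direction $b$ replaces the component of $y$ along $Q_{u_v}^{1/2}b$ by an independent standard Gaussian. By induction on the updates, the final value is

$$y'=By+\zeta,\qquad B=B_{u_v},$$

where, given $X$, the vector $\zeta$ is centred Gaussian with covariance $I-BB^\top$.

Let $\mathcal E$ be the event that $|s_p(X)|\ge1/\lambda$ for all $p\in\mathrm{pa}(v)$ and $|s_v(X)|\ge2/\lambda$. By $(\ast)$, its complement has probability $O(1/\lambda)$. On $\mathcal E$ we have $u_v\in\{0,1\}$ and

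$$\theta:=(-1)^{u_v}=\prod_{p\in\mathrm{pa}(v)}\sigma_p(X).$$

Since $B$ is a contraction, Lemma 4.2 gives, on $\mathcal E$,

$$|B^\top e_0-\theta e_0|^2\le2-2\theta\langle e_0,Be_0\rangle=O(1/K),$$

$$\operatorname{Var}\big(\langle e_0,\zeta\rangle\,\big|\,X\big)=1-|B^\top e_0|^2\le1-\langle e_0,Be_0\rangle^2=O(1/K).$$

Now $s_v(X')-\theta s_v(X)=\langle B^\top e_0-\theta e_0,y\rangle+\langle e_0,\zeta\rangle$, and $\mathbb E|y|^2=O(1)$. Hence

$$\mathbb E\big[(s_v(X')-\theta s_v(X))^2\,\mathbf 1_{\mathcal E}\big]=O(1/K).$$

By Markov's inequality, the probability that $\mathcal E$ holds and $|s_v(X')-\theta s_v(X)|>1/\lambda$ is $O(\lambda^2/K)=O(1/\lambda)$. On the rest of $\mathcal E$ the run succeeds. This proves the first assertion.

*Step 3: the root.* The last coordinate $i$ of the root block has direction $e_0$. Under $\widetilde\mu_i(\cdot|x)$ the new value of $s_o$ has law $\gamma$, whatever $x$ is. The estimates of Step 1 apply to this coordinate and give $H_i=O(\lambda^{-2})$.

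By the inequalities of Pinsker and Jensen, the conditional probability that the new sign is $+1$, given the whole past, is within $O(1/\lambda)$ of $1/2$ in $L^1(\mathbb P_\mu)$. This sign is $\sigma_o(Z_1)$. Taking the conditional expectation given $Z_0$ yields (4.6). $\square$

The number of layers grows with $N$, so we need more than a bound on the expected number of failures.

**Lemma 4.4.** *Let $Y_k$ be the number of failed runs at vertices of $\Lambda_k$ during the first sweep. For large $K$,*

$$\mathbb P_\mu\big(Y_k>n_k/100\text{ for some }1\le k\le\ell\big)=O(1/\lambda).$$

*Proof.* Fix a stage that treats a class of $\Lambda_k$, and let $X\sim\mu$ be the state at its start. For $v$ in the class, let $I_v$ be the indicator that its run fails. No two vertices of the class are neighbours. Hence the $I_v$ are independent given $X$, and $\mathbb E(I_v|X)$ depends only on the blocks of $X$ at $v$ and at its neighbours.

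By $(\ast)$, we can generate $X$ from independent random variables attached to the vertices, in such a way that each block uses only the variables at its own vertex and at its parents. Then $\mathbb E(I_v|X)$ uses only variables within distance $2$ of $v$ in the neighbour graph. So $\operatorname{Cov}(I_v,I_{v'})=0$ when $v$ and $v'$ are at distance more than $4$.

For each $v$ this leaves $O(1)$ vertices $v'$. For these, $\operatorname{Cov}(I_v,I_{v'})\le\mathbb EI_v=O(1/\lambda)$ by Lemma 4.3. The number of failures in the stage therefore has variance $O(n_k/\lambda)$.

The variable $Y_k$ is a sum over $2(D+1)=O(1)$ stages. Hence its mean and its variance are both $O(n_k/\lambda)$. For large $K$ the mean is at most $n_k/200$, and Chebyshev's inequality gives

$$\mathbb P_\mu(Y_k>n_k/100)=O\big(1/(\lambda n_k)\big).$$

Since $\sum_{k\ge1}1/n_k\le1$, the lemma follows. $\square$

We can now define the two sets. For $(x,y)\in\mathbb R^N\times\mathbb R^N$ put $\tau_v=\sigma_v(x)\sigma_v(y)$. Call a vertex $v$ *clear* if $|s_v(x)|\ge1/\lambda$ and $|s_v(y)|\ge1/\lambda$. Call $v\in\Lambda_k$, $k\ge1$, *regular* if it is clear and

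$$\tau_v=\prod_{p\in\mathrm{pa}(v)}\tau_p .$$

Let $A_\pm$ be the set of pairs $(x,y)$ for which the root is clear, $\tau_o=\pm1$, and each layer $\Lambda_k$, $1\le k\le\ell$, has at most $n_k/100$ vertices that are not regular.

**Lemma 4.5.** $d_{l_1}(A_+,A_-)\ge n_\ell/(3\lambda)$.

*Proof.* Let $k<\ell$, and let $S\subset\Lambda_k$ have size $\beta n_k$. Applying (4.2) to $f=\mathbf 1_S-\beta$ gives

$$\sum_{p\in S,\ p'\notin S}G_k(p,p')=\langle f,(DI-G_k)f\rangle\ge\tfrac34Dn_k\,\beta(1-\beta).$$

The number of vertices of $\Lambda_{k+1}$ with exactly one parent in $S$ is $D|S|$ plus twice this sum. Since $n_{k+1}=2Dn_k$, their proportion is at least

$$\psi(\beta)=\tfrac12\beta+\tfrac34\beta(1-\beta).$$

The function $\psi$ is concave, with $\psi(1/6)=3/16$ and $\psi(1)=1/2$. So $\psi\ge3/16$ on $[1/6,1]$.

Take $(x,y)\in A_+$ and $(x',y')\in A_-$, with associated signs $\tau$ and $\tau'$. We claim that each layer $\Lambda_k$ has at least $n_k/6$ vertices that are clear for both pairs and satisfy $\tau_v\ne\tau_v'$. This holds for $k=0$.

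Suppose that it holds for some $k<\ell$, and let $S=\{p\in\Lambda_k:\tau_p\ne\tau_p'\}$. At least $\frac3{16}n_{k+1}$ vertices of $\Lambda_{k+1}$ have exactly one parent in $S$. All but at most $\frac2{100}n_{k+1}$ of them are regular for both pairs, and these satisfy $\tau_v\ne\tau_v'$. Since $\frac3{16}-\frac2{100}>\frac16$, the claim holds for $k+1$.

For each vertex $v\in\Lambda_\ell$ given by the claim, either $|s_v(x)-s_v(x')|\ge2/\lambda$ or $|s_v(y)-s_v(y')|\ge2/\lambda$. The linear form $s_v$ involves only the block $v$, with coefficients in $[-1,1]$. So each of these blocks contributes at least $2/\lambda$ to the $l_1$-distance between the two pairs. $\square$

*Proof of Theorem 3.1.* Let $v\in\Lambda_k$ with $k\ge1$. During the first run at $v$, its parents have not yet been updated. During the second, they have their final values. Between the two runs, the block $v$ does not change. If both runs succeed, then $v$ is clear for $(Z_0,Z_1)$ and

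$$\sigma_v(Z_1)=\sigma_v(Z_0)\prod_{p\in\mathrm{pa}(v)}\sigma_p(Z_0)\prod_{p\in\mathrm{pa}(v)}\sigma_p(Z_1).$$

In other words, $v$ is regular for $(Z_0,Z_1)$. Under $\mathbb P_\mu$, both $s_o(Z_0)$ and $s_o(Z_1)$ have law $\gamma$, so the root is clear with probability $1-O(1/\lambda)$. Lemma 4.4 therefore gives

$$\mathbb P_\mu\big((Z_0,Z_1)\notin A_+\cup A_-\big)=O(1/\lambda).$$

Within $A_+\cup A_-$, the two sets are distinguished by $\sigma_o(Z_0)\sigma_o(Z_1)$. Together with (4.6), this yields

$$\int\Big|P(x,A_\pm^x)-\frac12\Big|\,\mu(dx)=O(1/\lambda). \tag{4.8}$$

Fix $K$, depending only on $\eta$, so large that the lemmas apply, both integrals in (4.8) are at most $\eta^2/2$, and $r_\infty,r_1\le\eta$ in Lemma 4.1. This gives (c) and the probability bound in (a).

Let $\Omega$ be the set where both integrands in (4.8) are at most $\eta$. Markov's inequality gives $\mu(\Omega)\ge1-\eta$, which proves (b).

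By Lemma 4.5, (4.3) and the Cauchy–Schwarz inequality,

$$d_{l_1}(A_+,A_-)\ge\frac N{12Dm\lambda},\qquad d_{l_2}(A_+,A_-)\ge\frac{d_{l_1}(A_+,A_-)}{\sqrt{2N}} .$$

Adjacent coordinates lie in the same block or in neighbouring blocks, so we may take $\Delta=O(m)$. There are at most $2\ell(D+1)+2$ stages, and distinct blocks of one stage do not interact. An increasing path of adjacent coordinates thus has at most $m$ elements in each stage. Since $\ell\le\log N$, the depth is $O(m\log N)$.

It remains to normalize. Let $\alpha_-$ and $\alpha_+$ be the extreme eigenvalues of $F^\top F+\delta\Gamma$. They are positive and depend only on $K$. By (4.5), the image of $\mu$ under $x\mapsto\sqrt{\alpha_-/2}\,x$ belongs to $\mathcal G_N(\kappa,\Delta)$ for any integer $\kappa\ge3\alpha_+/\alpha_-$. This dilation commutes with Gibbs sampling and multiplies distances by a factor depending only on $K$. Transport the sets and the block norm by the dilation. All assertions then hold with some $a>0$ depending only on $\eta$. $\square$

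*Proof of Corollary 3.2.* For $x\in\Omega$, the sections $A_\pm^x$ have $P(x,\cdot)$-measure at least $3/10$. They are at least as far apart as $A_+$ and $A_-$. So (a) follows from (2.1).

For (b), take $f=\min\{d_{l_2}(\cdot,A_-^x),\,a\sqrt N\}$. It vanishes on $A_-^x$, so $\mathbb E_xf(Z_1)\le\frac34a\sqrt N$. It equals $a\sqrt N$ on $A_+^x$, which gives the claim.

For (c), the kernel $P$ has an everywhere positive density and preserves $\mu$. Hence $P^n(x,\cdot)\to\mu$ in total variation for every $x$ [13, Theorem 1 and Corollary 1]. For large $n$, both events $\{(Z_{n-1},Z_n)\in A_\pm\}$ then have probability at least $1/4$. They are at distance at least $a\sqrt N$ in path space, and (2.1) applies. $\square$

*Proof of Proposition 3.3.* Define the level of a coordinate as the largest number of elements in an increasing path of adjacent coordinates ending there. If $i<j$ are adjacent, then $j$ has a higher level than $i$. Updates of non-adjacent coordinates commute. So a sweep amounts to redrawing the levels $1,\dots,L$ in turn, each from its joint conditional law. By (2.2), these laws belong to $T_2(1)$ and are $\kappa$-Lipschitz, for $W_2$, in the conditioning variables.

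We use Marton's coupling, as in [5] and [14, Lemma 4.2]. Let $H=H(\rho\,|\,P(x,\cdot))<\infty$, and decompose $H=H_1+\dots+H_L$ by the chain rule over the levels. Construct $Y\sim\rho$ and $X\sim P(x,\cdot)$ level by level, coupling the conditional laws optimally.

Let $\xi_k^2$ be the mean squared distance between $X$ and $Y$ on level $k$, and put $S_k^2=\xi_1^2+\dots+\xi_k^2$, with $S_0=0$. The triangle inequality gives $\xi_k\le\sqrt{2H_k}+\kappa S_{k-1}$. Hence $S_k\le(1+\kappa)S_{k-1}+\sqrt{2H_k}$, and by Cauchy–Schwarz,

$$W_2\big(\rho,P(x,\cdot)\big)\le S_L\le\sum_{k=1}^L(1+\kappa)^{L-k}\sqrt{2H_k}\le(1+\kappa)^L\sqrt{2H}.\qquad\square$$
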